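# UNIQUENESS AND STABILITY IN DEVIATION REGRESSION WITHOUT STRICTNESS

Claude

*Autonomous unpublished manuscript*

### Abstract

Rockafellar, Uryasev and Zabarankin proved that regression coefficients are unique when the deviation measure is strict, a property that CVaR deviation and semideviation lack. We replace strictness by conditions on the data, for all finite, lower semicontinuous, distribution-based deviation measures on an atomless probability space. Suppose the data have a joint density that is locally bounded away from zero on an open connected set of probability one. Then, on their span, every such measure is a positive multiple of standard deviation plus a nonnegative sublinear functional. For log-concave data we bound the multiple from below, independently of the dimension and the distribution, and show that the order of the bound cannot be improved. For log-concave data and measures with uniformly bounded risk envelopes, the coefficients computed from $N$ observations of $n$ regressors then converge at the rate $\sqrt{n/N}+N^{-1/4}$. The second term disappears when the measure is a single CVaR mixture. For a certain maximum of two CVaR deviations, no estimator can avoid it.

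**Keywords:** *deviation measures, generalized linear regression, conditional value-at-risk, uniqueness, log-concave distributions, minimax rates.*

# 1 Introduction

In regression with a deviation measure $\mathcal D$, a random variable $Y$ is approximated by $c_0+c_1X_1+\dots+c_nX_n$. The intercept matches the means, and the slopes solve the problem

$$(\mathcal P)\qquad \text{minimize }\ \mathcal D(Y-c_1X_1-\dots-c_nX_n).$$

Standard deviation $\sigma$ gives least squares. Conditional value-at-risk (CVaR) deviation gives the slopes of quantile regression [14], and its mixtures correspond to rank regression [12].

Rockafellar, Uryasev and Zabarankin [18] formulated this problem and proved that it has solutions. Their uniqueness theorem [18, Theorem 3] requires $\mathcal D$ to be *strict*, meaning that the triangle inequality for $\mathcal D$ is strict outside the trivial cases. As they point out, CVaR deviation and semideviation are not strict, so the theorem misses the examples that motivate the theory. For normal data they show that a finite, distribution-based $\mathcal D$ acts as a multiple of $\sigma$ [18, Theorem 6]. They leave the behavior of the coefficients under sampling open.

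How much of the normal case survives for other distributions? Let $\mathcal D$ be finite, lower semicontinuous and distribution-based, on an atomless space. Our main result, Theorem 2, says that on the span of the data

$$\mathcal D=\kappa\,\sigma+(\text{a nonnegative sublinear functional}),\qquad \kappa>0, \tag{1}$$

provided the joint density is locally bounded away from zero on an open connected set of probability one. The coefficients are then unique, and the objective grows quadratically around them. For log-concave data one may take $\kappa=\delta^2/(CK)$. Here $C$ is an absolute constant, $K$ is the supremum of $\mathcal D/\sigma$, and $\delta$ is its minimum over the span, which is itself bounded below in terms of $\mathcal D$ alone. For CVaR at a level $\alpha<1/2$ this gives $\kappa$ of order $\sqrt\alpha$ in every dimension, which is best possible.

Because (1) is free of the dimension, it leads to sharp sampling rates. For log-concave data and measures whose risk envelopes are bounded in $\mathcal L^\infty$, Theorems 3 and 4 identify the worst-case rate as $\sqrt{n/N}+N^{-1/4}$. In particular, root-$N$ estimation can be impossible with one regressor and a coherent measure as simple as a maximum of two CVaR deviations.

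Later work on $(\mathcal P)$ has extended existence to broad classes of error measures [19, 9]. Nonuniqueness for finitely many scenarios is studied in [10]. The closest results on curvature that we know are the following.

- The Hessian of portfolio CVaR is a multiple of a conditional covariance matrix [3, 23]. In hydrostatics this is the classical metacentric formula of Bouguer and Dupin.
- Huang, Slomka and Werner [11] prove qualitative smoothness and strict convexity of the convex bodies generated by CVaR. Molchanov and Turin [17] study the bodies generated by general measures, and Bobkov [5] the related bodies generated by quantiles.
- Claus and Spürkel [8] obtain strong convexity of CVaR mixtures in two-stage programs, where the decision translates the random vector and the modulus depends on the density.

On the statistical side, Bartl and Tangpi [2] give rates for estimated risk values. Zhou and Yuan [23] prove root-$N$ limit theorems for minimizers of one CVaR mixture. They work in fixed dimension, keep the levels away from 0 and 1, and assume uniqueness and positive curvature. Square-root sensitivity of minimizers is familiar in perturbation theory [6], and slow rates for worst-case risks occur in [1]. To our knowledge, the decomposition (1), its sharp dimension-free constant and the minimax rate are new.

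Our results exchange the strictness hypothesis of [18] for other hypotheses. They do not cover the strict measures allowed there that take infinite values or are not distribution-based. Example 2 shows that neither restriction can simply be dropped.

# 2 Distribution-Based Deviation

We work in $\mathcal L^2$ over an atomless probability space. The letter $C$ denotes a positive absolute constant, and $C_{\mathcal D}$ one depending only on $\mathcal D$. Both may change from line to line. For $\tau\in[0,1]$ we write $\bar\tau=\min\{\tau,1-\tau\}$.

**Definition 1** (deviation measures [18]). *A deviation measure is a sublinear functional $\mathcal D:\mathcal L^2\to[0,\infty]$ that is unchanged by the addition of constants and vanishes exactly on the constants. It is distribution-based if $\mathcal D(U)$ depends only on the law of $U$.*

Except in Example 2, we assume that

$$\mathcal D\ \text{ is a finite, lower semicontinuous, distribution-based deviation measure.}\tag{A}$$

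By [18, Theorem 1 and the discussion after Example 1], $\mathcal D(U)=\max_{Q\in\mathcal Q}\operatorname{covar}(Q,-U)$ for a weakly compact set $\mathcal Q\subset\mathcal L^2$, called the risk envelope. Hence $\mathcal D$ is continuous, and

$$K=\sup\{\mathcal D(U)\mid\sigma(U)=1\}<\infty .$$

Let $q_U$ be the quantile function of $U$, and let $\rho_\tau(z)=\tau z_++(1-\tau)z_-$, where $z_\pm=\max\{0,\pm z\}$. For $0<\tau<1$ we use the rescaled CVaR deviation

$$G_\tau(U)=\tau\,\mathrm{CVaR}^\Delta_\tau(U)=\int_0^\tau[EU-q_U(u)]\,du=\min_sE\rho_\tau(U-s).\tag{2}$$

It satisfies (A). As a function of $\tau$ it is concave and tends to zero at both endpoints.

**Definition 2** (tails). *An event $A'$ of probability $\tau$ is a $\tau$-tail of $U$ if there is a threshold $s$ such that, almost surely, $U\le s$ on $A'$ and $U\ge s$ off $A'$.*

Tails always exist. If $A'$ is such a tail and $A$ is any event of probability $\tau$, then

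$$G_\tau(U)-E[(EU-U)1_A]=E[(s-U)(1_{A'}-1_A)]=E\big[|U-s|\,1_{A\triangle A'}\big].\tag{3}$$

Thus $G_\tau(U)$ is the maximum of $E[(EU-U)1_A]$ over such events $A$, and the maximizers are exactly the $\tau$-tails.

The next fact is the deviation form of Kusuoka's representation [15]. We include its proof because we need the maximum to be attained.

**Proposition 1** (representation by tails). *There is a family $\mathcal N$ of measures on $(0,1)$ such that*

$$\mathcal D(U)=\max_{\nu\in\mathcal N}\int G_\tau(U)\,d\nu(\tau)\quad\text{for all }U\in\mathcal L^2.\tag{4}$$

*If $\mathcal Q$ is bounded in $\mathcal L^\infty$, their total masses are uniformly bounded.*

**Proof.** Write $Q\in\mathcal Q$ as $\varphi(\xi)$, with $\xi$ uniform on $(0,1)$ and $\varphi$ nonincreasing. Put $\nu_Q=-d\varphi$, which has total mass $\sup Q-\inf Q$. By Tonelli's theorem,

$$\operatorname{covar}(Q,-q_U(\xi))=\iint_{u<u'}[\varphi(u)-\varphi(u')][q_U(u')-q_U(u)]\,du\,du'=\int G_\tau(U)\,d\nu_Q(\tau).$$

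This is at most $\mathcal D(q_U(\xi))=\mathcal D(U)$. By the Hardy–Littlewood rearrangement inequality it is at least $\operatorname{covar}(Q,-U)$. Maximizing over $Q$ gives (4). $\square$

We turn to curvature. Call $(Z,V)$ an *orthonormal pair* if both variables have mean zero and variance one, and they are uncorrelated. Suppose such a pair has a joint density $p$. Put $A_\tau=\{Z\le q_Z(\tau)\}$ and

$$\beta_\tau(t)=G_\tau(Z+tV)-G_\tau(Z)+tE[V1_{A_\tau}],\qquad H_\tau=\liminf_{t\to0}\frac{2\beta_\tau(t)}{t^2}.$$

By (3), $\beta_\tau\ge0$. The following form of the metacentric formula needs no smoothness.

**Proposition 2** (curvature from a chord). *Let $q=q_Z(\tau)$. If $p\ge s$ on $[q-\eta,q+\eta]\times I$ for some $\eta>0$ and some bounded interval $I$, then $H_\tau\ge s|I|^3/12$.*

**Proof.** Let $t\neq0$, and write the threshold of a $\tau$-tail $A'$ of $Z+tV$ as $q+t\mu$. By (3),

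$$\beta_\tau(t)=E\big[|Z-q+t(V-\mu)|\,1_{A_\tau\triangle A'}\big].$$

Given $V=v$, the symmetric difference contains all $z$ strictly between $q$ and $q-t(v-\mu)$. Integrating over those within distance $\eta$ of $q$ gives

$$\beta_\tau(t)\ge\frac s2\int_I\min\{\eta,|t|\,|v-\mu|\}^2\,dv .$$

The integrand is nondecreasing in $|v-\mu|$, so the integral is least when $\mu$ is the midpoint of $I$. For $|t|\,|I|\le2\eta$ that least value is $t^2|I|^3/12$. $\square$

Marginals of log-concave densities are log-concave. We need two further standard facts.

**(L1)** There is an absolute $a_0\in(0,1)$ such that the density $p$ of any log-concave orthonormal pair satisfies $p(w)\ge a_0$ for $|w|\le a_0$, and $p(w)\le a_0^{-1}e^{-a_0|w|}$ for all $w\in\mathbb R^2$. See [16, Theorem 5.14] and [13, Theorem 2].

**(L2)** If $Z$ has variance one and a log-concave density $f$, then $f\le1$ and $f(q_Z(\tau))\ge\bar\tau/C$. See [16, Lemma 5.5] and [4, Proposition 4.1].

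Let $T_\tau$ be $A_\tau$ when $\tau\le1/2$, and its complement otherwise. We measure this smaller tail by

$$m_\tau=\big(E[(1+Z^2)1_{T_\tau}]\big)^{1/2}.$$

Note that $G_\tau(Z)=|E[Z1_{T_\tau}]|\le m_\tau^2/2$. The next inequality is the key to the sharp constant.

**Proposition 3** (curvature under log-concavity). *For every log-concave orthonormal pair and every $\tau\in(0,1)$, one has $H_\tau\ge m_\tau^3/C$.*

**Proof.** Suppose $q=q_Z(\tau)\ge0$ and put $T=\{Z>q\}$. The case $q<0$ is the mirror image, with $T=\{Z<q\}$. Either $T=T_\tau$, or $P(T)\ge1/2$ and $m_\tau^2\le2\le4P(T)$. In both cases

$$m_\tau^2\le4E[(1+Z^2)1_T].\tag{5}$$

For $0<s\le a_0$, let $L_s$ be the interior of the convex set $\{p\ge s\}$. By (L1), it contains the open disc of radius $a_0$ about the origin, and lies in the concentric disc of radius $R=R(s)=a_0^{-1}\log(1/(a_0s))$. Let $\ell(z)$ be the length of its vertical chord with abscissa $z$. Applying Proposition 2 to compact subintervals of the chord at $q$ gives

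$$\ell(q)\le(12H_\tau/s)^{1/3}.\tag{6}$$

We claim that

$$\operatorname{area}(L_s\cap\{z>q\})\le2(R/a_0)^2\,\ell(q)^2.\tag{7}$$

If $q\le a_0/2$, this follows from $\ell(q)\ge\sqrt3\,a_0$, because the area is at most $\pi R^2$. If $q>a_0/2$, take any $z>q$ with a nonempty chord, so that $z\le R$. Convexity gives

$$\ell(q)\ge\frac qz\,\ell(z)+\frac{z-q}{z}\,2a_0 .$$

Hence $\ell(z)\le2R\ell(q)/a_0$ and $z-q\le R\ell(q)/(2a_0)$. The product of these two bounds proves (7).

Now integrate over the levels of $p$. The level sets with $a_0<s\le a_0^{-1}$ lie, up to null sets, in $L_{a_0}$. Writing $s'=\min\{s,a_0\}$, we obtain from (6) and (7) that

$$E[(1+Z^2)1_T]\le CH_\tau^{2/3}\int_0^{1/a_0}\big(1+R(s')^2\big)R(s')^2\,(s')^{-2/3}\,ds\le CH_\tau^{2/3}.$$

Together with (5), this proves the assertion. $\square$

# 3 Uniqueness of Regression Coefficients

Let $\mathcal V$ be the span of the centered variables $X_1-EX_1,\dots,X_n-EX_n,Y-EY$. We assume that $n\geq1$ and that $\mathcal V$ has dimension $d=n+1$. Problem $(\mathcal P)$ minimizes $\mathcal D$ over the residuals

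$$Z_c=Y-EY-\sum_jc_j(X_j-EX_j),$$

which form an affine hyperplane of $\mathcal V$ avoiding the origin. A minimizer exists by [18, Theorem 2].

We first locate the exact obstruction to uniqueness. This is a short consequence of (4) and of the link between common tails and additivity of CVaR, which is due to Wang and Zitikis [22].

**Theorem 1** (criterion for uniqueness). *The following are equivalent.*

(a) *For every $\mathcal D$ satisfying* (A), *every $U\in\mathcal V$ and every subspace $\mathcal X\subset\mathcal V$, the minimizer of $\mathcal D$ on $U+\mathcal X$ is unique.*

(b) *There is no $\tau\in(0,1)$ for which two linearly independent elements of $\mathcal V$ have a common $\tau$-tail.*

**Proof.** Suppose there are distinct minimizers $Z,Z'$ in (a). Then $0\notin U+\mathcal X$, so they are linearly independent. Their midpoint is also a minimizer, so $\mathcal D(Z+Z')=\mathcal D(Z)+\mathcal D(Z')$. A measure $\nu$ attaining (4) at $Z+Z'$ is nonzero, and

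$$G_\tau(Z+Z')=G_\tau(Z)+G_\tau(Z')$$

must hold for $\nu$-almost every $\tau$. For such $\tau$, (3) shows that any $\tau$-tail of $Z+Z'$ is a tail of both summands.

Conversely, let $A$ be a common $\tau$-tail of linearly independent $Z,Z'$, scaled so that $G_\tau(Z)=G_\tau(Z')=1$. Then $E[(Z-Z')1_A]=0$. By (3), $G_\tau\ge1$ on the whole line through $Z$ and $Z'$, so both points minimize $G_\tau$ on that line. $\square$

The criterion says nothing about stability. For that we introduce

$$\delta=\min\{\mathcal D(U)\mid U\in\mathcal V,\ \sigma(U)=1\}>0,\qquad\sigma_0=\min_c\sigma(Z_c)>0.$$

We also let $B$ be a random variable equal to $\pm1$ with equal probabilities.

**Theorem 2** (standard deviation as a summand). *Let $\mathcal D$ satisfy* (A).

(a) *Suppose $(X_1,\dots,X_n,Y)$ has a density that is bounded away from zero on each compact subset of an open connected set of probability one. Then, for some $\kappa>0$, the functional $\mathcal D-\kappa\sigma$ is nonnegative and sublinear on $\mathcal V$.*

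(b) *Suppose $(X_1,\dots,X_n,Y)$ has a log-concave density. Then $\delta\ge\mathcal D(B)/4$, and the same conclusion holds with*

$$\kappa=\frac{\delta^2}{CK}\ \ge\ \frac{\mathcal D(B)^2}{16\,CK}.$$

(c) *In either case the regression coefficients are unique. Let $Z^*$ be the optimal residual and $\sigma_*=\sigma(Z^*)$. Then $\sigma_*\le(K/\delta)\sigma_0$, and every residual $Z$ satisfies, with $r=\sigma(Z-Z^*)$,*

$$\mathcal D(Z)-\mathcal D(Z^*)\ \ge\ \kappa\,\sigma(Z)\,[1-\operatorname{corr}(Z,Z^*)]\ \ge\ \frac{\kappa\,\sigma_0^2\,r^2}{2\sigma_*^2(\sigma_*+r)}.\tag{8}$$

**Proof.** Fix an orthonormal pair $(Z,V)$ in $\mathcal V$, and let $\nu$ attain (4) at $Z$.

*Step 1: small tails carry at most half of the deviation.* Let $0<\varepsilon\le1/2$ and $U=Z1_{A_\varepsilon}$. For $\tau\le\varepsilon$, test $G_\tau(U)$ on the event $A_\tau$. Concavity in $\tau$ gives $\tau G_\varepsilon(Z)\le\varepsilon G_\tau(Z)$, so

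$$G_\tau(U)\ge G_\tau(Z)-\tau G_\varepsilon(Z)\ge(1-\varepsilon)G_\tau(Z).$$

Consequently

$$\int_{(0,\varepsilon]}G_\tau(Z)\,d\nu\le2\mathcal D(U)\le2Km_\varepsilon .$$

At the other end, let $\varepsilon<1/2$ and $U=Z1_{T_{1-\varepsilon}}$. For $\tau\ge1-\varepsilon$ the same test gives

$$G_\tau(U)\ge G_\tau(Z)-(1-\tau)G_{1-\varepsilon}(Z)\ge(1-\varepsilon)G_\tau(Z).$$

The integral of $G_\tau(Z)$ over $[1-\varepsilon,1)$ is therefore at most $2Km_{1-\varepsilon}$.

The function $m_\tau$ is nondecreasing on $(0,1/2]$ and nonincreasing on $(1/2,1)$. By monotone convergence, the integral over $\{m_\tau\le\eta\}$ is at most $4K\eta$ for every $\eta>0$. With $\eta=\delta/(8K)$ we get

$$\int_{\{m_\tau>\eta\}}G_\tau(Z)\,d\nu\ge\delta/2.\tag{9}$$

*Step 2: the other tails are curved.* We show that there is a $\lambda>0$, independent of $Z$, $V$ and $\tau$, such that

$$H_\tau\ge\lambda G_\tau(Z)\quad\text{whenever }m_\tau>\eta.\tag{10}$$

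In case (b), Proposition 3 and $G_\tau(Z)\le m_\tau^2/2$ give (10) with $\lambda=\eta/C$.

In case (a), let $W$ be a random vector whose components form an orthonormal basis of $\mathcal V$. It satisfies the density hypothesis on some open connected set $O\subset\mathbb R^d$. Choose $\varepsilon>0$ so that $E[(1+|W|^2)1_T]\le\eta^2$ whenever $P(T)\le\varepsilon$. Then $m_\tau>\eta$ implies $\bar\tau>\varepsilon$.

Choose a compact connected $S\subset O$ with $P(W\in S)>1-\varepsilon$. Choose $\rho,s_0>0$ so that the density is at least $s_0$ on every cube of side $\rho$, in any orientation, centered in $S$. If $Z=\theta\cdot W$ and $\bar\tau>\varepsilon$, the hyperplane $\{\theta\cdot w=q_Z(\tau)\}$ meets $S$. Otherwise $S$ would lie on one side of it, and each side has probability less than $1-\varepsilon$.

Integrating out $d-2$ coordinates shows that the density of $(Z,V)$ is at least $s_0\rho^{d-2}$ on a square of side $\rho$, parallel to the axes and centered on the line $z=q_Z(\tau)$. By Proposition 2, $H_\tau\ge s_0\rho^{d+1}/12$. Since $G_\tau(Z)\le1$, this proves (10).

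*Step 3: from curvature to convexity.* Put $\gamma=-\int E[V1_{A_\tau}]\,d\nu$. The integral converges because $|E[V1_{A_\tau}]|\le G_\tau(V)+G_\tau(-V)$. By (4),

$$\mathcal D(Z+tV)\ge\mathcal D(Z)+t\gamma+\int\beta_\tau(t)\,d\nu .$$

Fatou's lemma, (9) and (10) yield

$$\liminf_{t\to0}\frac{2[\mathcal D(Z+tV)-\mathcal D(Z)-t\gamma]}{t^2}\ge\frac{\lambda\delta}2 .$$

Take any $0<\kappa\le\min\{\lambda\delta/4,\delta\}$. In case (b) this permits $\kappa=\delta^2/(CK)$, since $\delta\le K$. Then $F=\mathcal D-\kappa\sigma$ is nonnegative on $\mathcal V$. Because $\sigma(Z+tV)\le1+t^2/2$, we have

$$F(Z+tV)\ge F(Z)+t\gamma\quad\text{for all sufficiently small }|t|.$$

By homogeneity, the restriction of $F$ to any two-dimensional subspace has a local linear support at each nonzero point. So the restriction of $F$ to a line avoiding the origin has a local supporting line everywhere.

A continuous function with this property is convex. If it were not, subtracting a chord would produce a positive maximum on an interval with zero end values. At the leftmost maximizer the supporting line would be horizontal, and nearby points to the left would be maximizers too.

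On lines through the origin, $F$ is convex because it is nonnegative and positively homogeneous. Thus $F$ is sublinear on $\mathcal V$.

*Step 4: the bound on $\delta$.* In case (b), the bound $f\le1$ in (L2) gives

$$G_{1/2}(Z)=\tfrac12E|Z-q_Z(\tfrac12)|\ge\tfrac18 .$$

By concavity, $G_\tau(Z)\ge\bar\tau/4=G_\tau(B)/4$ for every $\tau$. Now (4) gives $\mathcal D(Z)\ge\mathcal D(B)/4$.

*Step 5: growth.* Let $Z^*$ be any optimal residual, and let $Z$ now denote an arbitrary residual. The directional derivative of $\mathcal D$ at $Z^*$ toward $Z$ is nonnegative. Convexity of $F$ therefore gives

$$F(Z)-F(Z^*)\ge-\kappa\operatorname{covar}(Z^*,Z-Z^*)/\sigma_* .$$

Adding $\kappa(\sigma(Z)-\sigma_*)$ proves the first inequality in (8).

The line through two distinct residuals has distance at least $\sigma_0$ from the origin. Computing the area of the parallelogram spanned by $Z$ and $Z^*$ in two ways, we obtain

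$$\sigma(Z)^2\sigma_*^2\,[1-\operatorname{corr}(Z,Z^*)^2]\ge r^2\sigma_0^2 .$$

The second inequality in (8) follows from $1-x\ge(1-x^2)/2$ and $\sigma(Z)\le\sigma_*+r$. It implies uniqueness. Finally, comparison with the least squares residual gives $\delta\sigma_*\le\mathcal D(Z^*)\le K\sigma_0$. $\square$

Part (a) allows heavy tails: it covers every positive continuous density with finite second moments. In geometric terms, (b) says that when $W$ is isotropic and log-concave, a ball of radius $\delta^2/(CK)$ is a Minkowski summand of the convex body with support function $\theta\mapsto\mathcal D(\theta\cdot W)$.

**Example 1** (sharpness of the constant). *Let $U_1,U_2$ be independent and uniform on $[0,1]$, and put $Y=U_1+U_2$ and $X=U_2-U_1$. For $\mathcal D=\mathrm{CVaR}^\Delta_\alpha$ with $\alpha<1/2$, convexity of $\mathcal D-\kappa\sigma$ on $\mathcal V$ forces*

$$\kappa\le4\sqrt{\alpha/3}\le37\,\delta^2/K .$$

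*Moreover $K/\delta\to\infty$ as $\alpha\to0$.*

**Detail.** For small $|c|$, the $\alpha$-tail of $Y-cX=(1+c)U_1+(1-c)U_2$ is a triangle in the unit square, with threshold $s=\sqrt{2\alpha(1-c^2)}$. The conditional mean of $Y-cX$ on it is $2s/3$. Hence

$$\mathcal D(Y-cX)=1-\tfrac23\sqrt{2\alpha(1-c^2)},\qquad\sigma(Y-cX)=\sqrt{(1+c^2)/6}.$$

Comparing second derivatives at $c=0$ gives the first bound. The envelope is $\{0\le Q\le1/\alpha,\ EQ=1\}$, so $K=\sqrt{(1-\alpha)/\alpha}$. Also $\mathcal D(B)=1$ gives $\delta\ge1/4$, and testing on $U_1$ gives $\delta\le\sqrt3$. The remaining claims follow. $\square$

**Example 2** (role of the assumptions). *Uniqueness can fail for log-concave data if $\mathcal D$ is not finite on $\mathcal L^2$, or if it is not distribution-based.*

**Detail.** For the data of Example 1 and $\mathcal D(U)=EU-\inf U$, one has $\mathcal D(Y-cX)=\max\{1,|c|\}$. For independent standard normal $X,Y$ and $\mathcal D(U)=\max\{\sigma(U),2|\operatorname{covar}(U,Y)|\}$, one has $\mathcal D(Y-cX)=\max\{\sqrt{1+c^2},2\}$. Each function has an interval of minimizers. $\square$

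# 4 Sample Regression Coefficients

Suppose we observe $N\ge n+1$ independent copies of $(X_1,\dots,X_n,Y)$. Since $\mathcal D$ is distribution-based, it can be evaluated on the empirical distribution of the residuals. Any measurable choice $\hat c$ of minimizer of the resulting objective is called a vector of *sample regression coefficients*. The error of a vector $c$ is measured under the true law by

$$\operatorname{err}(c)=\min\{1,\ \sigma(Z_c-Z^*)/\sigma_0\}.$$

**Definition 3** (bounded weights). *A measure $\mathcal D$ has bounded weights if $\mathcal D=\sup_{\nu\in\mathcal N}\int G_\tau\,d\nu$ for a family $\mathcal N$ whose total masses are at most some $\Lambda<\infty$. It is a single mixture if $\mathcal N$ can be taken to consist of one finite measure.*

By Proposition 1, this covers all risk envelopes bounded in $\mathcal L^\infty$. Examples are CVaR deviation, its finite mixtures, Gini's mean difference $4\int_0^1G_\tau\,d\tau$, mean absolute deviation $2\max_\tau G_\tau$, and finite maxima of these.

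We write $P_N$ for the empirical measure and $\hat G_\tau$ for $G_\tau$ computed under it. We use a standard maximal inequality, obtained from [7, Corollary 5.1] and [21, Theorem 2.6.4]. If a suitably measurable class of sets has VC dimension at most $k$, where $k\geq1$, and all its members have probability at most $u\in(0,1]$, then

$$E\sup_A|P_N(A)-P(A)|\le C\left(\sqrt{\frac{ku\log(e/u)}N}+\frac{k\log(e/u)}N\right).\tag{11}$$

**Proposition 4** (sampling error of tail deviations). *Let $W$ be log-concave in $\mathbb R^d$, $d\ge2$, with mean zero and identity covariance, and let $N\ge d$. Put*

$$e_\tau(\theta)=\hat G_\tau(\theta\cdot W)-G_\tau(\theta\cdot W).$$

(a) *For each fixed $\theta$, $E\sup_\tau|e_\tau(\theta)|\le C|\theta|/\sqrt N$.*

(b) *There is a random variable $\Delta$ with $E\Delta\le C\sqrt{d/N}$ such that, almost surely, every $e_\tau$ is $\Delta$-Lipschitz on $\mathbb R^d$.*

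**Proof.** Let $\Psi$ and $\hat\Psi$ be the true and empirical distribution functions of $\theta\cdot W$. By (2), $|e_\tau(\theta)|$ is at most the $L^1$ distance between the quantile functions, which equals $\int|\hat\Psi-\Psi|$. Its expectation is at most $N^{-1/2}\int\sqrt{\Psi(1-\Psi)}$. The exponential tails in (L1) now give (a).

For (b), put $\varepsilon=d/N$. Call a set a half-space if it is an open half-space, a closed half-space or all of $\mathbb R^d$. Intersections of two half-spaces form a class of VC dimension at most $Cd$. Over that class define

$$\Gamma=\sup_A\frac{|P_N(A)-P(A)|}{(P(A)+\varepsilon)^{1/4}}.$$

Apply (11) with $u=2^{-j}$ for $0\le j\le j_0$, where $2^{-j_0}\le\varepsilon<2^{1-j_0}$. This gives

$$E\Gamma\le C\sum_{j=0}^{j_0}2^{j/4}\Big(\sqrt{\varepsilon2^{-j}(j+1)}+\varepsilon(j+1)\Big)\le C\sqrt\varepsilon .$$

Next let $S=\sup|(P_N-P)[V1_A]|$, where $A$ ranges over half-spaces and $V=v\cdot W$ with $|v|=1$. With $t_0=\varepsilon^{-1/4}$, write

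$$V_+1_A=\int_0^{t_0}1_{A\cap\{V>t\}}\,dt+(V-t_0)_+1_A .$$

The first term contributes at most $\Gamma\int_0^{t_0}(P(V>t)+\varepsilon)^{1/4}dt\le C\Gamma$. The second contributes at most

$$\sup_{|v|=1}|(P_N-P)(v\cdot W-t_0)_+|+2E(V-t_0)_+ .$$

By symmetrization and contraction [21], the supremum has expectation at most $4\sqrt{d/N}$. Also $E(V-t_0)_+\le EV^4/t_0^3\le C\varepsilon^{3/4}$. Treating $V_-$ in the same way, we get $ES\le C\sqrt\varepsilon$.

Fix $\tau$. Since $e_\tau$ is Lipschitz, it suffices to bound its gradient almost everywhere. The sample points are almost surely distinct. For almost every $\theta\ne0$, their projections on $\theta$ are then distinct and $G_\tau(\theta\cdot W)$ is differentiable at $\theta$.

Take such a $\theta$. Put $Z=\theta\cdot W/|\theta|$, let $A_u$ be its $u$-tail, and let $J(u)=E[V1_{A_u}]$ for $0\le u\le1$. By (3), the derivative of $G_\tau(\theta\cdot W)$ in the direction $v$ is $-J(\tau)$. The empirical derivative is a convex combination of two expressions

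$$\tau P_NV-P_N[V1_A],\qquad\text{where }A=\{Z\le z\}\text{ and }|P_N(A)-\tau|\le1/N.$$

They correspond to the lowest $\lfloor\tau N\rfloor$ and $\lfloor\tau N\rfloor+1$ projections. With $u=P(A)$, each differs from $-J(\tau)$ by at most $2S+|J(u)-J(\tau)|$.

It remains to bound the last term. Choose an orthonormal pair $(Z,V')$ whose span contains $V$, and let $f$ be the density of $Z$. By (L1) and (L2),

$$E[V^4\mid Z=q_Z(s)]\le C/f(q_Z(s))\le C/\bar s .$$

Since $J(u)=\int_0^uE[V\mid Z=q_Z(s)]\,ds$, we obtain, with $x=|u-\tau|>0$,

$$|J(u)-J(\tau)|\le C\left|\int_\tau^u\big(s^{-1/4}+(1-s)^{-1/4}\big)ds\right|\le\frac{Cx}{(\bar u+x)^{1/4}}.$$

Here we used $y^{3/4}-z^{3/4}\le(y-z)y^{-1/4}$ for $y>z\ge0$. We also used that $\max\{u,\tau\}$ and $\max\{1-u,1-\tau\}$ are both at least $(\bar u+x)/2$.

If $x\le\varepsilon$, the bound is at most $C\varepsilon^{3/4}$. If $x>\varepsilon$, apply the definition of $\Gamma$ to $A$ and to its complement, which gives $x\le1/N+\Gamma(\bar u+\varepsilon)^{1/4}$. The bound is then at most $C(\Gamma+\varepsilon^{3/4})$. Thus $\Delta=C(S+\Gamma+\varepsilon^{3/4})$ has the required properties. $\square$

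**Theorem 3** (convergence of sample coefficients). *Let $\mathcal D$ satisfy* (A) *and have bounded weights. For every log-concave density of $(X_1,\dots,X_n,Y)$ and every $N\ge n+1$,*

$$E\operatorname{err}(\hat c)\le C_{\mathcal D}\Big(\sqrt{n/N}+N^{-1/4}\Big).$$

*If $\mathcal D$ is a single mixture, the term $N^{-1/4}$ can be omitted.*

**Proof.** Scale so that $\sigma_0=1$, and let $W$ be an orthonormal basis of $\mathcal V$. Write $Z^*=\theta^*\cdot W$ and $Z_{\hat c}=\hat\theta\cdot W$. Put $r=|\hat\theta-\theta^*|$ and $\zeta=\operatorname{err}(\hat c)=\min\{1,r\}$. Let $h(\theta)$ and $\hat h(\theta)$ be the true and empirical deviations of $\theta\cdot W$.

By Theorem 2, $|\theta^*|\le4K/\mathcal D(B)$ and

$$r\zeta\le C_{\mathcal D}\,[h(\hat\theta)-h(\theta^*)].\tag{12}$$

Put $\Delta_0=\sup_\tau|e_\tau(\theta^*)|$. By Proposition 4, $E\Delta_0\le C_{\mathcal D}/\sqrt N$, and for all $\theta$

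$$|\hat h(\theta)-h(\theta)|\le\Lambda\big(\Delta_0+\Delta|\theta-\theta^*|\big).$$

Since $\hat h(\hat\theta)\le\hat h(\theta^*)$, inequality (12) gives $r\zeta\le C_{\mathcal D}(\Delta_0+\Delta r)$. As $\zeta\le r$, it follows that $\zeta^2\le C_{\mathcal D}(\Delta_0+\Delta\zeta)$. Hence $\zeta\le C_{\mathcal D}(\Delta+\sqrt{\Delta_0})$. Taking expectations proves the first assertion.

For a single mixture, $\hat h-h=\int e_\tau\,d\nu$ is itself $\Lambda\Delta$-Lipschitz. Then $h(\hat\theta)-h(\theta^*)\le\Lambda\Delta r$, and (12) gives $\zeta\le C_{\mathcal D}\Delta$. $\square$

Could a better estimator remove the term $N^{-1/4}$ in general? Consider

$$\mathcal D^\circ=\max\{G_{1/4},G_{3/4}\}.$$

This measure has bounded weights. It is also coherent in the sense of [18], since $\mathcal D^\circ(U)\le EU-\inf U$.

**Theorem 4** (matching lower bounds). *Let $N\ge n+1$. Let $\mathfrak M(\mathcal D)$ be the infimum, over all estimators $\tilde c$, of the supremum of $E\operatorname{err}(\tilde c)$ over all log-concave densities on $\mathbb R^{n+1}$. Then $\mathfrak M(\mathcal D)\ge C^{-1}\sqrt{n/N}$ for every $\mathcal D$ satisfying* (A). *Moreover,*

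$$C^{-1}\Big(\sqrt{n/N}+N^{-1/4}\Big)\le\mathfrak M(\mathcal D^\circ)\le C\Big(\sqrt{n/N}+N^{-1/4}\Big).$$

**Proof.** We use the testing arguments of Assouad and Le Cam [20, Chapter 2]. Throughout, $\eta$ is a sufficiently small positive absolute constant.

For the first bound, let $X$ be standard normal in $\mathbb R^n$, and let $Y=c\cdot X$ plus independent standard normal noise. Every residual is normal, so its deviation is a fixed multiple of its standard deviation. Thus $c$ is the regression vector for every $\mathcal D$, and $\sigma_0=1$.

Let $c$ range over $\{\pm\eta/\sqrt N\}^n$. The sample laws at neighboring vertices have Kullback–Leibler divergence $2\eta^2$. By Assouad's lemma, any estimator makes at least $n/4$ sign errors in expectation at some vertex. With $k$ sign errors, its error is at least $\eta\sqrt{k/N}\ge\eta k/\sqrt{nN}$. This proves the first bound.

In view of Theorem 3, it remains to show that $\mathfrak M(\mathcal D^\circ)\ge N^{-1/4}/C$. First take $n=1$. For $0<a\le1/2$ and $|b|\le1/2$, give $(X,Y)$ the density proportional to

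$$1+ax+by\quad\text{on the trapezoid}\quad\{|x|\le1,\ |y|\le1+ax\}.$$

This density is positive and affine on a convex set, hence log-concave. Put $\xi=Y/(1+aX)$. A change of variables shows that $X$ and $\xi$ are independent, with densities on $[-1,1]$ proportional to $(1+ax)^2$ and $1+b\xi$. Direct calculation gives

$$E\xi=b/3,\qquad q_\xi(u)=2u-1+2bu(1-u)+O(b^2).$$

Therefore $G_\tau(\xi)=\tau(1-\tau)[1+b(1-2\tau)/3]+O(b^2)$, and

$$G_{1/4}(\xi)-G_{3/4}(\xi)=b/16+O(b^2).\tag{13}$$

Let $f_\tau(c)=G_\tau(Y-cX)$. The conditional $\tau$-quantile of $Y$ given $X$ is $q_\xi(\tau)(1+aX)$, which is affine in $X$. By the last formula in (2), $f_\tau$ is minimized at $c_\tau=aq_\xi(\tau)$. Its minimum is $\mu G_\tau(\xi)$, where $\mu=E(1+aX)\ge1/2$.

The conditional density of $Y$ is at most $3/2$, and $|X|\le1$. Keeping $s=q_\xi(\tau)$ in (2), we therefore have

$$f_\tau(c)\le\mu G_\tau(\xi)+\tfrac34(c-c_\tau)^2.\tag{14}$$

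For $\tau\in\{1/4,3/4\}$ and $c\in\{c_{1/4},c_{3/4}\}$, the last term is at most $3a^2$.

Now take $b=\pm\eta/\sqrt N$, and define $a$ by $|b|=200a^2$. By (13), the two minimum values differ by more than $3a^2$. If $b>0$, then (14) gives $f_{3/4}(c_{1/4})<f_{1/4}(c_{1/4})$, so $c_{1/4}$ minimizes $\max\{f_{1/4},f_{3/4}\}$. If $b<0$, the same reasoning selects $c_{3/4}$. By Theorem 2 these minimizers are unique. The coefficients under the two laws are thus

$$a\big(-\tfrac12+O(|b|)\big)\qquad\text{and}\qquad a\big(\tfrac12+O(|b|)\big),$$

and they differ by at least $a/2$.

The two laws differ only in the density of $\xi$. The Kullback–Leibler divergence between the sample laws is at most $CNb^2=C\eta^2$, so their total variation distance is at most $1/2$. Under one of the laws, any estimator therefore misses the coefficient by at least $a/4$ with probability at least $1/4$. Since $\sigma(X)\ge1/C$, $\sigma_0\le3/2$ and $a\ge N^{-1/4}/C$, the bound follows for $n=1$.

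For $n>1$, append $n-1$ independent standard normal regressors, independent of $(X,Y)$. By (3), adding an independent variable to a residual $Y-cX$ cannot decrease any $G_\tau$. The new coefficients are therefore zero, and the first coefficient is unchanged. The same testing argument applies. $\square$

# 5 Conclusions

For finite, lower semicontinuous, distribution-based deviation measures on an atomless space, strictness is not needed for uniqueness. The only obstruction is a common tail of two residuals. When the density is locally bounded below on an open connected set of probability one, the measure contains a positive multiple of standard deviation on the span of the data. For log-concave data the multiple is at least $\delta^2/(CK)$ in every dimension, and this order is attained.

For log-concave data and bounded weights, the sample coefficients converge at the rate $\sqrt{n/N}$ for single mixtures, and at the rate $\sqrt{n/N}+N^{-1/4}$ in general. Both rates are optimal, the latter already for a maximum of two CVaR deviations.

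Semideviation and heavy-tailed data fall within Theorem 2 but not within Theorem 3, and their sampling rates are not settled here. Nor have we determined the best dependence on $\mathcal D$ of the constant in Theorem 3.

## References

[1] A. AGARWAL, T. ZHANG, Minimax Regret Optimization for Robust Machine Learning under Distribution Shift, arXiv:2202.05436.

[2] D. BARTL, L. TANGPI, Non-asymptotic Convergence Rates for the Plug-in Estimation of Risk Measures, arXiv:2003.10479.

[3] D. BERTSIMAS, G.J. LAUPRETE, A. SAMAROV, Shortfall as a Risk Measure: Properties, Optimization and Applications, *Journal of Economic Dynamics and Control* **28** (2004), 1353–1381.

[4] S.G. BOBKOV, Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures, *Annals of Probability* **27** (1999), 1903–1921.

[5] S.G. BOBKOV, Convex Bodies and Norms Associated to Convex Measures, *Probability Theory and Related Fields* **147** (2010), 303–332.

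[6] J.F. BONNANS, A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[7] V. CHERNOZHUKOV, D. CHETVERIKOV, K. KATO, Gaussian Approximation of Suprema of Empirical Processes, *Annals of Statistics* **42** (2014), 1564–1597.

[8] M. CLAUS, K. SPÜRKEL, Strong Convexity for Risk-Averse Two-Stage Models with Fixed Complete Linear Recourse, arXiv:1812.08109.

[9] B. GRECHUK, A. MALANDII, R.T. ROCKAFELLAR, S. URYASEV, The Risk Quadrangle in Optimization: An Overview with Recent Results and Extensions, arXiv:2603.27370.

[10] B. GRECHUK, A. PALCZEWSKI, J. PALCZEWSKI, On the Solution Uniqueness in Portfolio Optimization and Risk Analysis, arXiv:1810.11299.

[11] H. HUANG, B.A. SLOMKA, E.M. WERNER, Ulam Floating Bodies, arXiv:1803.08224.

[12] L.A. JAECKEL, Estimating Regression Coefficients by Minimizing the Dispersion of the Residuals, *Annals of Mathematical Statistics* **43** (1972), 1449–1458.

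[13] A.K.H. KIM, R.J. SAMWORTH, Global Rates of Convergence in Log-Concave Density Estimation, *Annals of Statistics* **44** (2016), 2756–2779.

[14] R. KOENKER, G. BASSETT, Regression Quantiles, *Econometrica* **46** (1978), 33–50.

[15] S. KUSUOKA, On Law Invariant Coherent Risk Measures, *Advances in Mathematical Economics* **3** (2001), 83–95.

[16] L. LOVÁSZ, S. VEMPALA, The Geometry of Logconcave Functions and Sampling Algorithms, *Random Structures and Algorithms* **30** (2007), 307–358.

[17] I. MOLCHANOV, R. TURIN, Convex Bodies Generated by Sublinear Expectations of Random Vectors, arXiv:2006.02186.

[18] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Deviation Measures in Generalized Linear Regression, Research Report 2002-9, Dept. of Industrial and Systems Engineering, University of Florida.

[19] R.T. ROCKAFELLAR, S. URYASEV, M. ZABARANKIN, Risk Tuning with Generalized Linear Regression, *Mathematics of Operations Research* **33** (2008), 712–729.

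[20] A.B. TSYBAKOV, *Introduction to Nonparametric Estimation*, Springer, 2009.

[21] A.W. VAN DER VAART, J.A. WELLNER, *Weak Convergence and Empirical Processes*, Springer, 1996.

[22] R. WANG, R. ZITIKIS, An Axiomatic Foundation for the Expected Shortfall, *Management Science* **67** (2021), 1413–1429.

[23] K. ZHOU, M. YUAN, Efficient and Adaptive Estimation of Portfolio Weights with Spectral Risk Measures, arXiv:2609.31994.
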